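# Long surveys are the price of strong robust incentives

Claude

*Autonomous unpublished manuscript*

## Abstract

A scoring rule is robust if it elicits a subject's prior without inducing him to acquire information. For one event and entropic attention costs with multiplier $\kappa$, Tsakas (2018) showed that a robust quadratic rule can punish a misreport of size $\delta$ by $2\kappa\delta^2$, and by no more. We determine how far this extends to $m$ logically independent events whose joint prior is unrestricted. We allow every one-shot survey that collects $d$ numbers, provided that truthful answers vary continuously with beliefs. Asking only for the $m$ probabilities divides the attainable penalty by $m$. Auxiliary questions restore it, at an exponential price. To put a penalty $2\kappa\rho^2\delta^2$ on each event, where $0<\rho<1$, the necessary and sufficient length is
$$d=m\exp\big((1+o(1))\,m\,c(\rho)\big)\qquad\text{as } m\rho^2\to\infty,$$
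where $c(\rho)$ is the capacity of the binary symmetric channel with correlation $\rho$. Surveys built from random access codes attain this rate.

KEYWORDS: Belief elicitation, robust scoring rules, rational inattention, elicitation complexity, random access codes.

JEL CODES: C83, D82, D83.

## 1. Introduction

Paying a subject for accuracy gives him a reason to learn. An experimenter who wants to know what he believed before meeting her must therefore keep the stakes low. Tsakas (2018, 2020) formalized this requirement through *robust scoring rules*, under which the subject strictly prefers to acquire no information and to report truthfully. For a single event and entropic costs, he also found the exact limit on the stakes: the quadratic rule with coefficient $\beta$ is robust if and only if $\beta\le2\kappa$ (Tsakas, 2018, Proposition 1).

His leading application is to population surveys, which usually concern many events. This creates a new difficulty. A subject may regard the events as closely related, so that one piece of information improves many of his answers. Rules that are robust one by one can then induce learning when they are used together. The obvious remedy is to pay for one randomly drawn question, which divides the incentives on each of the $m$ questions by $m$. *Can any design do better?*

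If the survey contains only the $m$ questions of interest, the answer is no (Proposition 1). The experimenter can do better by adding questions whose answers she does not need. These tell her how the subject relates the events, so that she can avoid rewarding the same information repeatedly. The problem is to find how many such questions are required.

Our main theorem solves this problem asymptotically for entropic costs. It covers all one-shot surveys with continuous truthful answers that are robust at every joint prior. The auxiliary questions may be nonlinear, and payments need not be smooth or separable. With $d$ questions, $m\le d\le 2^m$, the best attainable coefficient is of order
$$\kappa\,\frac{\log(2d/m)}{m}.$$
We identify the leading constant whenever $d/m\to\infty$. For instance, keeping half of the single-event incentive on every event takes about $2^{0.399m}$ questions.

The exponent is the one that governs random access codes, which compress $m$ bits so that any one of them can be guessed with probability $(1+\rho)/2$ (Ambainis et al., 1999; Nayak, 1999). Our construction adapts such codes. The main contribution is the matching lower bound. It does not follow from the coding bound, because a robust scoring rule need not arise from any encoding of the state. Indeed, the step that Nayak's proof applies to each bit fails for robust scoring rules (Section 4.2).

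Section 2 sets up the model and Section 3 states the theorem. Sections 4 and 5 present the lower bounds and the construction. Section 6 discusses the assumptions and further literature. Complete proofs are in the Appendix.

## 2. Preliminaries

**Surveys.** The state space is $\Omega=\{-1,1\}^m$, and event $i$ is $\{x\in\Omega:x_i=1\}$. The subject holds a belief $\mu\in\Delta:=\Delta(\Omega)$. Let $p_i(\mu)$ be the probability of event $i$, and let $t_i(\mu):=2p_i(\mu)-1$. For $t\in[-1,1]^m$, let $\mu_t$ be the product belief with mean $t$. The uniform belief is denoted by $u$, and the point mass at $x$ by $\delta_x$.

A *survey of length* $d\ge m$ consists of a report set $R\subseteq\mathbb R^d$, a scoring rule $S:R\times\Omega\to\mathbb R$, and a continuous map $\Gamma:\Delta\to R$ giving the truthful answers. The first $m$ coordinates of $\Gamma$ are $p_1,\dots,p_m$, and the others are *auxiliary*. We require truthful answers to be optimal:
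$$\phi(\mu):=\mathbb E_\mu(S_{\Gamma(\mu)})\ge\mathbb E_\mu(S_r)\qquad\text{for all }\mu\in\Delta,\ r\in R.$$
Random payments are covered by reading $S$ as expected utility. The function $\phi$ is a finite-valued supremum of linear functions on a simplex, so it is convex and continuous (Rockafellar, 1970, Theorem 10.2).

**Costly attention.** Before answering, the subject chooses an attention strategy, that is, a distribution $\pi$ of posteriors whose mean is his prior $\mu$. Its benefit and cost are
$$B(\pi):=\mathbb E_\pi(\phi)-\phi(\mu),\qquad C(\pi):=\kappa\big(H(\mu)-\mathbb E_\pi(H)\big),$$
where $H$ is Shannon entropy and $\kappa>0$ (Sims, 2003). All logarithms are natural.

**Definition 1.** A survey is *weakly robust* if $B(\pi)\le C(\pi)$ for every prior and every attention strategy. It is *robust* if this inequality is strict for nondegenerate $\pi$ and the truthful report is always the only optimal one. ◁

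**Power.** We measure incentives by comparison with a quadratic rule for a single event.

**Definition 2.** A survey has *power* $\beta>0$ if
$$\phi(\mu)-\mathbb E_\mu(S_r)\ge\beta\,\big(p_i(\mu)-r_i\big)^2\tag{1}$$
for all $\mu\in\Delta$, $r\in R$ and $i\le m$. ◁

Thus misreporting any one probability by $\delta$ costs at least $\beta\delta^2$, however the other questions are answered.

Let $d^*(m,\beta)$ be the least length of a robust survey with power $\beta$. Let $\beta^*(m,d)$ be the supremum of the powers of robust surveys of length $d$. The latter is nondecreasing in $d$, since a survey can be padded with constant answers. Throughout, we write
$$\rho:=\sqrt{\frac{\beta}{2\kappa}},\qquad c(\rho):=\frac{1+\rho}{2}\log(1+\rho)+\frac{1-\rho}{2}\log(1-\rho).$$
On $[0,1]$ we have $\rho^2/2\le c(\rho)\le\rho^2\log2$, and $c(\rho)=\rho^2/2+O(\rho^4)$.

## 3. Main result

### 3.1. Two benchmarks

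We first record two elementary limits on power.

**Proposition 1.** *No weakly robust survey has power above $2\kappa$. Without auxiliary questions, $\beta^*(m,m)=2\kappa/m$.*

So paying for one random question is optimal when nothing else is asked.

### 3.2. The tradeoff between length and power

**Theorem 1** (Main result). *For every $\eta\in(0,1)$ there is a number $T$, depending only on $\eta$, such that*
$$(1-\eta)\,m\,c(\rho)\ \le\ \log\frac{d^*(m,\beta)}{m}\ \le\ (1+\eta)\,m\,c(\rho)$$
*whenever $T\kappa/m\le\beta<2\kappa$. The lower bound also holds for weakly robust surveys.*

The theorem covers the whole range between the two benchmarks, apart from a constant factor at the lower end. In terms of power, it gives the following.

**Corollary 1.**

*(i) For $m\le d\le2^m$, the ratio of $\beta^*(m,d)$ to $\kappa\log(2d/m)/m$ lies between two positive universal constants.*

*(ii) If $d/m\to\infty$ and $\log d=o(m)$, then $\beta^*(m,d)=(4+o(1))\,\kappa\log(d/m)/m$.*

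In particular, lengthening a survey from $m$ to $m^2$ questions multiplies its attainable power by only about $2\log m$.

SKETCH OF THE PROOF AND INTUITION. Define
$$\psi(\mu):=\phi(\mu)-\mathbb E_\mu(S_{\Gamma(u)}),\qquad F:=\{\mu\in\Delta:\psi(\mu)=0\}.$$
Here $\psi\ge0$ is the regret from answering as if one's belief were uniform. The set $F$ is compact and convex, and it consists of the beliefs at which those answers are optimal. Let
$$\mathcal V:=2^{-m}\sum_{x\in\Omega}\psi(\delta_x)$$
be the value of perfect information at $u$. A short survey makes $F$ large.

**Lemma 1.** *Consider a weakly robust survey of length $d$.*

*(a) If $\sum_{j=1}^M w_j\nu_j\in F$ is a mixture of $M$ beliefs, then $\sum_jw_j\psi(\nu_j)\le\kappa\log M$.*

*(b) Let $\mu\in F$, and let $v$ be a linear map from $\mathbb R^n$ to the signed measures of total mass zero on $\operatorname{supp}\mu$. Then $\{\theta:\mu\pm\varepsilon v(\theta)\in F\text{ for some }\varepsilon>0\}$ is a linear subspace of codimension at most $d$.*

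*(c) $\mathcal V\le\kappa\log(d+1)$.*

The reason for (c) is that the uniform belief is a mixture of beliefs in $F$, each of which leaves at most $d+1$ states possible. Subjects with such beliefs can learn the state cheaply, and the survey must deter them too.

On the other hand, revealing the events one at a time shows that $\mathcal V\ge m\beta/4$. Hence
$$\log(d+1)\ge m\rho^2/2.\tag{2}$$
This already shows that constant power requires exponential length. It falls short of Theorem 1 in two ways: it has $d$ in place of $d/m$, and $\rho^2/2$ in place of $c(\rho)$. Section 4 closes both gaps, and Section 5 gives the matching construction. $\square$

## 4. Lower bounds

### 4.1. Low power

Inequality (2) leaves open whether a few auxiliary questions could raise power by a factor of order $\log m$. The next result rules this out, and gives the correct constant for surveys of polynomial length.

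**Proposition 2.** *For every $\eta\in(0,1)$ there is a constant $A_\eta$ such that every weakly robust survey of length $d$ and power $2\kappa\rho^2$ satisfies*
$$\log(A_\eta d/m)\ge(1-\eta)^2\,m\rho^2/2.$$

SKETCH OF THE PROOF. We look for a belief in $F$ that is a mixture of only $M=O(d/m)$ components with large average regret. Each component can be tilted in $m$ directions, while keeping the mixture in $F$ imposes only $d$ constraints. Thus most directions remain available. We maximize average regret, less a penalty on extreme marginals and on correlation within components. The second-order condition forces most marginals to be nearly extreme despite the penalty. Regret must therefore be large, and Lemma 1(a) applies. $\square$

### 4.2. High power

For $m=1$, the quadratic rule has $\mathcal V=\kappa\rho^2/2<\kappa c(\rho)$. Thus $c(\rho)$ cannot be obtained by treating each event in isolation. It emerges when many events must be scored together.

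**Proposition 3.** *Fix $\rho,\eta\in(0,1)$. For all sufficiently large $m$, every weakly robust survey with power $2\kappa\rho^2$ satisfies $\mathcal V\ge(1-\eta)\,\kappa\,m\,c(\rho)$. Hence its length satisfies $\log(d+1)\ge(1-\eta)\,m\,c(\rho)$.*

SKETCH OF THE PROOF. Consider a subject who entertains two theories, under each of which the events are independent. His probability for event $i$ can move because he revises the theories, or because he revises their weights. Power requires a reward for the combined movement. Robustness caps the reward for revising the weights. When $m$ is large, the interaction between the two rewards vanishes on average. The reward for revising the theories must then exceed that of the quadratic rule, and adding up these rewards yields $c(\rho)$ per event. $\square$

## 5. Coded surveys

The experimenter announces a set of codewords $\mathcal Z\subseteq\{-1,1\}^m$ and a lottery that draws a codeword once the state $x$ is realized. The lottery is chosen so that the expected codeword is a fixed multiple of $x$. She asks for the probability of each codeword, and pays by a logarithmic rule on the one that is drawn.

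Learning about the codeword requires learning at least as much about the state, which gives robustness. Misreporting an event requires misreporting the distribution of the codeword, which gives power. What remains is to choose few codewords.

**Proposition 4.** *For every $\rho\in(0,1)$ we have $d^*(m,2\kappa\rho^2)\le m+2^m$. Moreover, for every $\bar\rho<1$ there is a constant $A$ such that, for all $m$ and all $0<\rho\le\bar\rho$,*
$$\log\frac{d^*(m,2\kappa\rho^2)}{m}\le m\,c(\rho)+A\,(1+\rho\sqrt m).$$

**Example 1.** A simpler design splits the events into blocks of size $k$, elicits each block's joint distribution, and scores one random block logarithmically. At the limit of robustness, it has power $2\kappa k/m$ and length $(m/k)(2^k-1)$. For $1\ll k\ll m$, Corollary 1 shows that it loses a factor $2\log2\approx1.39$ in power. At $\beta=\kappa$ it uses about $2^{m/2}$ questions, whereas the optimal exponent is $c(1/\sqrt2)/\log 2\approx0.399$. ◁

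## 6. Discussion

**Other related literature.** Elicitation complexity asks how many numbers must be reported for a statistic to be elicitable (Lambert et al., 2008; Frongillo and Kash, 2021). Our $m$ probabilities are elicitable on their own, and the extra length is due entirely to combining robustness with power. Lemma 1(b) resembles the feasible-subspace bounds of Ramaswamy and Agarwal (2016). Its proof uses the Borsuk–Ulam theorem, as do the dimension bounds of Chornomaz et al. (2024).

Weak robustness under entropic costs says that $\phi+\kappa H$ is concave. This is the curvature condition for mixability in online learning (van Erven et al., 2012), where the constants in Proposition 1 are familiar for quadratic loss. Li et al. (2022) show that averaging separate scores can lose a factor linear in the dimension, for the opposite objective of encouraging learning on a budget.

The linear tilts in the proof of Proposition 2 come from stochastic localization (Eldan, 2013). Moving within a subspace of small codimension is an idea from discrepancy theory (Lovett and Meka, 2015). The geometry behind Proposition 4 is that of random sign polytopes (Giannopoulos and Hartzoulaki, 2002), and the use of $\varepsilon$-nets to build such polytopes follows Naszódi (2019).

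**Unknown dependence.** The lower bounds rely on robustness at correlated priors. At a product prior, the information that a signal carries about the state is at least the sum of what it carries about the individual events. A sum of $m$ quadratic rules with $\beta<2\kappa$ therefore deters learning at such priors. Theorem 1 measures the price of not knowing how the subject relates the events.

**Simultaneous misreports.** One could strengthen (1) by summing the penalties over $i$. Auxiliary questions are then useless. At the prior $(\delta_x+\delta_{-x})/2$, a small signal moves all $m$ probabilities by the same amount, which forces $\beta\le2\kappa/m$ at every length.

**Fixed costs of attention.** Suppose that every nondegenerate strategy carries an additional cost $f\geq 0$. The proof of Proposition 2 uses robustness only through Lemma 1(a). It therefore remains valid with $f/\kappa$ added to the left-hand side. A bounded fixed cost does not remove the need for exponential length at constant power.

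**Scope.** Continuity of $\Gamma$ prevents an entire belief from being encoded in the digits of one number. We make no claim about interactive protocols, or about the approximate robustness of Tsakas (2018, Section 4).

## A. Proofs of Section 3

Dividing payments by $\kappa$, we set $\kappa=1$ throughout the Appendix. If $\pi$ has mean $\mu$, then $B(\pi)=\mathbb E_\pi(\psi)-\psi(\mu)$. Applying (1) at each posterior with $r=\Gamma(\mu)$ and averaging gives
$$B(\pi)\ge\frac{\rho^2}{2}\operatorname{Var}_\pi(t_i)\qquad\text{for every }i\le m.\tag{A.1}$$

### A.1. Intermediate results

**Proof of Lemma 1.** (a) Learning the index $j$ has benefit $\sum_jw_j\psi(\nu_j)$. Its cost is the mutual information between the index and the state, which is at most $\log M$.

(b) Call the set $V$. It is a subspace because $F$ is convex. If its codimension exceeds $d$, choose a subspace $W$ of dimension $d+1$ with $W\cap V=\{0\}$. The map $\theta\mapsto\Gamma(\mu+v(\theta))$ is defined and continuous on a small sphere in $W$ centered at $0$. The Borsuk–Ulam theorem says that a continuous map from a $d$-sphere to $\mathbb R^d$ identifies two antipodal points. Thus, for some $\theta\in W\setminus\{0\}$, the beliefs $\mu\pm v(\theta)$ have a common truthful report $r$. Then
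$$\tfrac12\phi(\mu+v(\theta))+\tfrac12\phi(\mu-v(\theta))=\mathbb E_\mu(S_r)\le\phi(\mu).$$
The same inequality holds for $\psi$. Since $\psi\ge0=\psi(\mu)$, both beliefs lie in $F$. So $\theta\in V$, a contradiction.

(c) Apply (b) at an extreme point of $F$, with $v$ an isomorphism onto the signed measures of mass zero on its support. The subspace is $\{0\}$, so the support has at most $d+1$ states. By (a), the linear function $\mu\mapsto\sum_x\mu(x)\psi(\delta_x)$ is at most $\log(d+1)$ at every extreme point of $F$. The same bound follows at $u\in F$. $\square$

### A.2. Proof of Proposition 1: Benchmarks

Split $u$ into the two product beliefs with means $(\pm\varepsilon,0,\dots,0)$. By (A.1) and weak robustness, $\rho^2\varepsilon^2/2\le c(\varepsilon)$. Letting $\varepsilon\to0$ gives $\rho\le1$.

Now let $d=m$. The sum of $m$ quadratic rules with coefficient $\beta$ has power $\beta$ and benefit $\beta\sum_i\operatorname{Var}_\pi(p_i)$. By Pinsker's inequality, $C(\pi)\ge2\operatorname{Var}_\pi(p_i)$ for each $i$. So this survey is robust when $\beta<2/m$.

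Conversely, take any weakly robust survey of length $m$, and let $v$ be a direction that preserves all marginals. The truthful report is constant along $v$, so $\psi$ is affine along $v$. Every mollification of $\psi$ in the interior of $\Delta$ thus has a positive semidefinite Hessian with $v$ in its kernel. Hence $\partial_v\psi$ is constant in the interior. The constant is zero, since $\psi$ vanishes on the segment through $u$. By continuity, $\psi(\mu)$ depends only on $t(\mu)$.

Split the prior $(\delta_x+\delta_{-x})/2\in F$ into the two posteriors with means $\pm\varepsilon x$. Weak robustness gives
$$\tfrac12\psi(\mu_{\varepsilon x})+\tfrac12\psi(\mu_{-\varepsilon x})\le c(\varepsilon).$$
Next, start from $u$ and move the coordinates of the mean to $\pm\varepsilon$ one at a time. By (A.1), $2^{-m}\sum_x\psi(\mu_{\varepsilon x})\ge m\rho^2\varepsilon^2/2$. Combining the two inequalities and letting $\varepsilon\to0$ gives $m\rho^2\le1$. $\square$

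### A.3. Proof of Theorem 1: Main result

We use Propositions 2–4, which are proved in Appendices B and C. The hypothesis gives $m>m\rho^2\ge T/2$, so both quantities can be made large by the choice of $T$.

UPPER BOUND. Choose $\bar\rho<1$ with $(1+\eta)c(\bar\rho)>\log2$. For $\rho>\bar\rho$, the bound $d^*\le m+2^m$ suffices once $m$ is large. For $\rho\le\bar\rho$, the error term in Proposition 4 is at most $\eta m\rho^2/2\le\eta\,m\,c(\rho)$ once $m\rho^2$ is large.

LOWER BOUND. Choose $\rho_0\in(0,1)$ such that $\rho^2/2\ge(1-\eta/4)c(\rho)$ for $\rho\le\rho_0$. In this range, Proposition 2 gives
$$\log(d/m)\ge(1-\eta/4)^3\,m\,c(\rho)-\log A_{\eta/4},$$
which suffices for large $T$.

For the remaining range, choose a finite subset of $[\rho_0,1)$ such that every $\rho\in[\rho_0,1)$ has an element $\rho'\le\rho$ of the subset with $c(\rho')\ge(1-\eta/4)c(\rho)$. A survey with power $2\rho^2$ also has power $2\rho'^2$. Applying Proposition 3 at these finitely many points gives, for large $m$,
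$$\log(d/m)\ge(1-\eta/4)^2\,m\,c(\rho)-\log(2m).$$
This suffices because $c(\rho)\ge c(\rho_0)>0$. $\square$

### A.4. Proof of Corollary 1

(i) Take $T$ for $\eta=1/2$. An attainable power $\beta<2$ satisfies either $\beta<T/m$ or $\log(d/m)\ge m\beta/8$. Since no power exceeds $2$, this proves the upper bound. If $\log(d/m)\ge T$, Theorem 1 and $c(\rho)\le\rho^2\log2$ show that $\beta=\log(d/m)/m$ is attainable. Otherwise, use $\beta^*(m,d)\ge2/m$.

(ii) Fix $\zeta\in(0,1)$ and let $\beta_\pm:=4(1\pm\zeta)\log(d/m)/m$. Then $\beta_\pm\to0$ and $m\beta_\pm\to\infty$. By Theorem 1, $\log(d^*(m,\beta_\pm)/m)\sim(1\pm\zeta)\log(d/m)$. Hence eventually $\beta_-\le\beta^*(m,d)\le\beta_+$. $\square$

## B. Proofs of Section 4

### B.1. Intermediate results

We need the following standard consequence of sub-Gaussian concentration.

**Lemma B1.** *Let $\nu\in\Delta$ have mean $t$ and covariance matrix $K$. For every symmetric matrix $0\preceq Q\preceq I$,*
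$$\operatorname{tr}(KQ)\le4\,\mathrm{KL}(\nu\|\mu_t)+2\operatorname{tr}Q.$$

**Proof.** Let $h(x):=|Q^{1/2}(x-t)|^2/4$, and let $\xi$ be a standard Gaussian vector. By Hoeffding's lemma,
$$\mathbb E_{\mu_t}e^{h}=\mathbb E_\xi\mathbb E_{\mu_t}e^{\xi\cdot Q^{1/2}(x-t)/\sqrt2}\le\mathbb E_\xi e^{\xi\cdot Q\xi/4}=\det(I-Q/2)^{-1/2}\le e^{\operatorname{tr}Q/2}.$$
Now use $\operatorname{tr}(KQ)/4=\mathbb E_\nu h\le\mathrm{KL}(\nu\|\mu_t)+\log\mathbb E_{\mu_t}e^h$. $\square$

### B.2. Proof of Proposition 2: Low power

Set
$$L:=4/\eta^2,\qquad A:=18(L+2)e^L/\eta^3,\qquad M:=\lfloor Ad/m\rfloor+1,\qquad n:=Mm.$$
Then $n>Ad$ and $M\le(A+1)d/m$. It suffices to derive a contradiction from
$$\log M<(1-\eta)^2m\rho^2/2.\tag{B.1}$$

STEP 1: *An auxiliary optimization problem.* For $(\nu_1,\dots,\nu_M)\in\Delta^M$, write $t^j:=t(\nu_j)$ and define
$$a:=\frac1n\sum_j|t^j|^2,\qquad b:=\frac1n\sum_j\mathrm{KL}(\nu_j\|\mu_{t^j})=\frac1n\sum_j\big(H(\mu_{t^j})-H(\nu_j)\big).$$
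Both are continuous, with $a\in[0,1]$ and $b\ge0$. Let
$$g(a):=(L+2)e^{L(1-a)},\qquad G(a,b):=\tfrac12(1-\eta)a+g(a)\,b.$$
Maximize
$$\frac1{n\rho^2}\sum_j\psi(\nu_j)-G(a,b)$$
over the compact set of tuples with $\frac1M\sum_j\nu_j\in F$. Fix a maximizer, and abbreviate $g:=g(a)$.

The tuple $(u,\dots,u)$ is feasible and has value zero. By Lemma 1(a) and (B.1), it follows that $G(a,b)\le(\log M)/(m\rho^2)<(1-\eta)^2/2$. Therefore
$$a<1-\eta,\qquad gb<\tfrac12.\tag{B.2}$$
Put $\lambda:=\eta+2Lgb$. Then $2\,\partial G/\partial a=1-\lambda$ and $1+\lambda\le L+2\le g$.

STEP 2: *The second-order condition.* Let $K$ be the $n\times n$ block-diagonal matrix whose blocks are the covariance matrices of the $\nu_j$. Index its rows by $\alpha=(j,i)$. Write $K=D+J$, where $D$ is diagonal and $J$ has zero diagonal. The diagonal entries are $D_\alpha=1-(t^j_i)^2\le1$.

For $\theta=(\theta^1,\dots,\theta^M)\in\mathbb R^n$ and small $|\varepsilon|$, define the beliefs
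$$\nu_j^\varepsilon(x):=\nu_j(x)\big(1+\varepsilon\,\theta^j\cdot(x-t^j)\big).$$
The vector of means moves by $\varepsilon K\theta$. Supports do not change, so $a$ and $b$ are smooth in $\varepsilon$. At $\varepsilon=0$, their first derivatives are linear in $\theta$. Their second derivatives satisfy $na''=2|K\theta|^2$ and
$$nb''=\theta\cdot K\theta-\sum_\alpha\frac{(K\theta)_\alpha^2}{D_\alpha}=-\theta\cdot J\theta-\sum_\alpha\frac{(J\theta)_\alpha^2}{D_\alpha}\le-\theta\cdot J\theta-|J\theta|^2.$$
Indices with $D_\alpha=0$ are omitted from the sums, as the corresponding rows of $K$ and $J$ vanish.

By Lemma 1(b), the perturbed tuple is feasible for small $|\varepsilon|$ whenever $\theta$ lies in a certain subspace of codimension at most $d$. Imposing also $a'=b'=0$ leaves a subspace $V$ of codimension $k\le d+2\le3d$.

Take $\theta\in V$ and any index $\alpha=(j,i)$, and average the objective over $\pm\varepsilon$. By (A.1), the term $\psi(\nu_j)$ increases by at least $\rho^2\varepsilon^2(K\theta)_\alpha^2/2$. By convexity, the other regret terms do not decrease. Maximality, with $\varepsilon\to0$, therefore gives
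$$(K\theta)_\alpha^2\le(1-\lambda)|K\theta|^2-g\big(\theta\cdot J\theta+|J\theta|^2\big).\tag{B.3}$$

STEP 3: *Summing over directions.* Let $P$ be the orthogonal projection onto $V$, and let $Q:=I-P$, so that $\operatorname{tr}Q=k$. Using the Frobenius norm, define
$$X:=\sum_\alpha(KP)_{\alpha\alpha}^2,\qquad Y:=\|KP\|^2,\qquad Z:=\|JP\|^2.$$
Apply (B.3) with $\theta$ equal to column $\alpha$ of $P$, and sum over $\alpha$. Since $-\operatorname{tr}(JP)=\operatorname{tr}(JQ)\le\operatorname{tr}(KQ)$, we obtain
$$\lambda Y\le Y-X+g\big(\operatorname{tr}(KQ)-Z\big).\tag{B.4}$$

We have $KP-D=JP-DQ$, and the two terms on the right are orthogonal because $PQ=0$. Hence $z:=\|KP-D\|^2\le Z+k$. The quantity $Y-X$ is the squared norm of the off-diagonal part of $KP-D$, so $Y-X\le z$. Also $\|D\|^2\le2Y+2z$. Combining these facts with (B.4) and $1+\lambda\le g$ yields
$$\frac\lambda2\|D\|^2\le(1+\lambda)z+g\big(\operatorname{tr}(KQ)-Z\big)\le g\big(k+\operatorname{tr}(KQ)\big).\tag{B.5}$$

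STEP 4: *The contradiction.* Applying Lemma B1 to each diagonal block of $Q$ gives $\operatorname{tr}(KQ)\le4nb+2k$. By Cauchy–Schwarz and (B.2), $\|D\|^2\ge n(1-a)^2\ge n\eta^2$. Substituting into (B.5) and using $L\eta^2=4$, we get
$$\tfrac12\eta^3n+4gbn\le3gk+4gbn.$$
Thus $n\le6gk/\eta^3\le Ad$, contradicting the choice of $M$. $\square$

### B.3. Proof of Proposition 3: High power

For $t,t'\in[-1,1]^m$ and $w\in[-1,1]$, define
$$\mu(w;t,t'):=\tfrac{1+w}2\,\mu_t+\tfrac{1-w}2\,\mu_{t'},$$
$$e(w;t,t'):=\tfrac{1+w}2\,\psi(\mu_t)+\tfrac{1-w}2\,\psi(\mu_{t'})-\psi\big(\mu(w;t,t')\big).$$
The number $e$ is the benefit of learning which of the two theories generated the state. By convexity and weak robustness, $0\le e\le\log2$.

The split of $\mu(0;t,t')$ into $\mu(\pm w;t,t')$ is induced by a signal that carries information $c(w)$ about the theory. By data processing, it carries no more about the state. Hence
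$$e(0;t,t')-\tfrac12e(w;t,t')-\tfrac12e(-w;t,t')\le c(w).\tag{B.6}$$

STEP 1: *A finite family of attention strategies.* Fix an integer $N\geq 1$, and let $\delta:=1/\big(N+\rho^2/(1-\rho^2)\big)$. For integers $|j|<N$, put
$$\tau_j:=\frac jN,\qquad w_j:=\frac{\delta\rho^2\tau_j}{1-\rho^2\tau_j^2}.$$
Then $|w_j|<1$ and $\delta/(1-|w_j|)\le1/N$. So the following pairs lie in $[-1,1]^2$:
$$y_j^0:=(\tau_j,-\tau_j),\qquad y_j^\pm:=\Big(\tau_j\pm\frac\delta{1\pm w_j},\ -\tau_j\pm\frac\delta{1\mp w_j}\Big).$$

Consider a prior $\mu(0;t,t')$ with $(t_i,t_i')=y_j^0$. Form two equally likely posteriors by changing $w$ to $\pm w_j$ and $(t_i,t'_i)$ to $y_j^\pm$, leaving the other coordinates fixed. These posteriors average to the prior, because $\mu_t$ is affine in $t_i$. Their means in coordinate $i$ are $\pm(w_j\tau_j+\delta)$. By (A.1), the benefit of this strategy is at least $\rho^2(w_j\tau_j+\delta)^2/2$. We will use the expansion
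$$\gamma_j:=\frac{\rho^2}2(w_j\tau_j+\delta)^2-c(w_j)=\frac{\delta^2\rho^2}{2(1-\rho^2\tau_j^2)}+O(\delta^4),\tag{B.7}$$
in which the implied constant depends only on $\rho$.

STEP 2: *Hiding the revised coordinate.* Let $\mathcal Y$ be the finite set consisting of the pairs in Step 1 and their negatives. Fix $\zeta\in(0,1)$. For $s\in[0,1]$, define a distribution on pairs by
$$\Lambda_s:=\zeta\,\mathrm{Unif}(\mathcal Y)+(1-\zeta)\Big((1-s)\delta_{(0,0)}+\tfrac s2\delta_{(1,1)}+\tfrac s2\delta_{(-1,-1)}\Big).$$
It has mean zero, and it gives each element of $\mathcal Y$ probability at least $q:=\zeta/|\mathcal Y|$.

Draw the $m$ pairs $(t_i,t_i')$ independently from $\Lambda_s$. To *plant* a pair $y$ means to overwrite a uniformly chosen coordinate with $y$. For $y\in\mathcal Y$, the planted law has density $N_y/(m\Lambda_s(y))$ with respect to the original law, where $N_y$ counts the coordinates equal to $y$. This density has mean one and variance at most $1/(mq)$. Since $0\le e\le1$, planting changes $\mathbb E\,e(w;t,t')$ by at most $(mq)^{-1/2}$, for every $w$ and $s$.

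STEP 3: *A bound for one coordinate.* Fix $s$. Let $f(\tau)$ be the expectation of $\psi(\mu_t)$ after a uniformly chosen coordinate of $t$ is overwritten with $\tau$. Define $\tilde f$ in the same way from $t'$. Both functions are convex on $[-1,1]$. Write
$$\mathcal Df(\tau):=\tfrac12f(\tau+1/N)+\tfrac12f(\tau-1/N)-f(\tau).$$

Apply the strategy of Step 1 at a coordinate planted with $y_j^0$, and take expectations. By the definition of $e$, the expected benefit is a sum of three terms.

The first term is
$$\frac12\Big[\tfrac{1+w_j}2f\big(\tau_j+\tfrac\delta{1+w_j}\big)+\tfrac{1-w_j}2f\big(\tau_j-\tfrac\delta{1-w_j}\big)-f(\tau_j)\Big].$$
The two arguments lie within $1/N$ of $\tau_j$ and have weighted mean $\tau_j$. By convexity, the term is at most $\frac12\mathcal Df(\tau_j)$. The second term is the analogous expression for $\tilde f$, and it is at most $\frac12\mathcal D\tilde f(-\tau_j)$.

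The third term is $\mathbb Ee(0;\cdot)-\frac12\mathbb Ee(w_j;\cdot)-\frac12\mathbb Ee(-w_j;\cdot)$, with $y_j^0$, $y_j^+$ and $y_j^-$ planted respectively. By Step 2 and (B.6), it is at most $c(w_j)+2(mq)^{-1/2}$. Consequently,
$$\tfrac12\mathcal Df(\tau_j)+\tfrac12\mathcal D\tilde f(-\tau_j)\ge\gamma_j-2(mq)^{-1/2}.$$

Multiply by $N-|j|$ and sum over $|j|<N$. The left-hand side telescopes, and the weights sum to $N^2$. With $\bar f:=(f+\tilde f)/2$, we obtain
$$\tfrac12\bar f(1)+\tfrac12\bar f(-1)-\bar f(0)\ge c_N-\frac{2N^2}{\sqrt{mq}},\qquad c_N:=\sum_{|j|<N}(N-|j|)\gamma_j.\tag{B.8}$$
By (B.7),
$$\lim_{N\to\infty}c_N=\int_0^1\frac{(1-\tau)\rho^2}{1-\rho^2\tau^2}\,d\tau=c(\rho).$$
The last equality is Taylor's formula for $\tau\mapsto c(\rho\tau)$.

STEP 4: *Adding up the coordinates.* Let $\Psi(s):=\frac12\mathbb E[\psi(\mu_t)+\psi(\mu_{t'})]$ under $\Lambda_s^{\otimes m}$. Differentiating the product measure shows that $\Psi'(s)$ equals $m(1-\zeta)$ times the left-hand side of (B.8).

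Clearly $\Psi(0)\ge0$. Moreover, $\mathbb E\mu_t=\mathbb E\mu_{t'}=u$, since the coordinates are independent with mean zero. Convexity gives $\psi(\mu)\le\sum_x\mu(x)\psi(\delta_x)$, so $\Psi(1)\le\mathcal V$. Therefore
$$\mathcal V\ge m(1-\zeta)\Big(c_N-\frac{2N^2}{\sqrt{mq}}\Big).$$
Choose $\zeta$ small, then $N$ large, and then $m$ large. None of these choices depends on the survey. This proves the first claim, and the second follows from Lemma 1(c). $\square$

## C. Proofs of Section 5

### C.1. Intermediate results

**Lemma C1.** *Let $0<\sigma<1$ and $y\in\mathbb R^m\setminus\{0\}$. The set $\{z\in\Omega:y\cdot z\ge\sigma\|y\|_1\}$ has uniform probability at least*
$$\varepsilon_\sigma:=\frac{1-\sigma^2}{32}\exp\big(-m\,c(\sigma)-6\sqrt m\,\operatorname{artanh}\sigma\big).$$

**Proof.** By symmetry, assume $y\ge0$. Draw the $z_i$ independently with mean $\sigma$, and put $v:=1-\sigma^2$ and $U:=\sum_iy_i(z_i-\sigma)$. Since $\mathbb E(z_i-\sigma)^4\le4v$, we have $\mathbb EU^4\le(4/v)(\mathbb EU^2)^2$. As $\mathbb EU=0$, Cauchy–Schwarz and Hölder's inequality give
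$$\Pr(U\ge0)\ge\frac{(\mathbb E|U|)^2}{4\,\mathbb EU^2}\ge\frac{(\mathbb EU^2)^2}{4\,\mathbb EU^4}\ge\frac v{16}.$$

The log-likelihood ratio relative to $u$ is $\ell:=\sum_i\log(1+\sigma z_i)$. It has mean $m\,c(\sigma)$ and variance $mv\operatorname{artanh}^2\sigma$. By Chebyshev's inequality, it exceeds $m\,c(\sigma)+6\sqrt m\operatorname{artanh}\sigma$ with probability at most $v/36$. Hence, with probability at least $v/32$, we have $U\ge0$ and $\ell$ does not exceed this threshold. Changing measure back to $u$ proves the claim. $\square$

We also use the $\varepsilon$-net theorem for half-spaces (Haussler and Welzl, 1987; Komlós et al., 1992). It provides a universal constant $A_0$ with the following property. For every finitely supported probability measure on $\mathbb R^m$ and every $0<\varepsilon\le1/2$, some subset of the support of size at most $A_0(m/\varepsilon)\log(1/\varepsilon)$ meets every closed half-space of probability at least $\varepsilon$.

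### C.2. Proof of Proposition 4: Coded surveys

STEP 1: *From codewords to a survey.* Suppose that the convex hull of $\mathcal Z\subseteq\Omega$ contains $[-\sigma,\sigma]^m$ for some $\sigma>\rho$. Fix $\sigma'\in(\rho,\sigma)$. Each point $\sigma'x$ with $x\in\Omega$ is interior to the hull. So there is a strictly positive distribution $W(\cdot|x)$ on $\mathcal Z$ with mean $\sigma'x$.

Let $q_\mu:=\sum_x\mu(x)W(\cdot|x)$ and $\gamma:=(\rho/\sigma')^2<1$. Define
$$\Gamma(\mu):=(p(\mu),q_\mu),\qquad R:=\Gamma(\Delta),\qquad S_{(p,q)}(x):=\gamma\sum_{z\in\mathcal Z}W(z|x)\log q(z).$$
Payments are bounded, and the length is $m+|\mathcal Z|$.

The regret from reporting $\Gamma(\nu)$ at belief $\mu$ is $\gamma\,\mathrm{KL}(q_\mu\|q_\nu)$. Since $q_\mu$ has mean $\sigma't(\mu)$, it determines $p(\mu)$. Hence the truthful report is the only optimal one. By Pinsker's inequality, the regret is at least
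$$\frac\gamma2\|q_\mu-q_\nu\|_1^2\ge\frac{\gamma\sigma'^2}2\big(t_i(\mu)-t_i(\nu)\big)^2=2\rho^2\big(p_i(\mu)-p_i(\nu)\big)^2,$$
so the survey has power $2\rho^2$. Finally, if $\pi$ has mean $\mu$, data processing gives
$$B(\pi)=\gamma\int\mathrm{KL}(q_\nu\|q_\mu)\,d\pi(\nu)\le\gamma\int\mathrm{KL}(\nu\|\mu)\,d\pi(\nu)=\gamma\,C(\pi).$$
Thus the survey is robust. Taking $\mathcal Z=\Omega$ and $\sigma=1$ proves the first claim.

STEP 2: *Choosing few codewords.* Let $\rho\le\bar\rho$. Choose $\sigma>\rho$ so close to $\rho$ that $\sigma\le\min\{2\rho,(1+\bar\rho)/2\}$ and $m\,c(\sigma)\le m\,c(\rho)+1$. Let $\mathcal Z$ be given by the $\varepsilon$-net theorem for $u$, with $\varepsilon=\varepsilon_\sigma$.

By Lemma C1, $\max_{z\in\mathcal Z}y\cdot z\ge\sigma\|y\|_1$ for every $y$. Comparing support functions shows that the hull of $\mathcal Z$ contains $[-\sigma,\sigma]^m$. With constants depending only on $\bar\rho$,
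$$\log(1/\varepsilon_\sigma)\le m\,c(\rho)+O(1+\rho\sqrt m),\qquad\log\log(1/\varepsilon_\sigma)=O(1+\rho\sqrt m).$$
Step 1 now yields a robust survey with power $2\rho^2$ and
$$\log(d/m)=\log(1+|\mathcal Z|/m)\le m\,c(\rho)+O(1+\rho\sqrt m).\qquad\square$$
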